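\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,amsfonts,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{asump}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\xout}{x_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Uniform Asymptotic Stability with Persistent Acceleration and Order-Optimal Robustness Margins via Hybrid Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poveda and Li showed that resets make Nesterov's ODE uniformly globally asymptotically stable (UGAS), and therefore robust. For convex costs, their $\mathcal{O}(1/t^2)$ bound ends at the first reset and their margin of robustness is not quantified, which suggests a tradeoff between the two properties. We prove that, up to a universal constant, there is no such tradeoff. We construct a well-posed hybrid system that flows along Nesterov's ODE and decides when to reset from the velocity and the clock alone. For every radially unbounded convex $C^1$ cost it is UGAS and converges at the rate $\mathcal{O}(1/t^2)$ for all time, from every state, whatever the initial values of its clock and memory. The rate improves automatically with the growth of the cost, and it persists under adversarial gradient errors down to an explicit residual set. For each individual smooth cost with a unique minimizer, the resulting margin of robustness is global and matches, up to universal constants, an upper bound valid for all gradient-based algorithms. An explicit discretization with step size $1/\sqrt{L}$ satisfies the same estimates.
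\end{abstract}

\section{INTRODUCTION}
We study dynamical systems that solve
\begin{equation}\label{problem}
\min~f(x),\qquad x\in\mathbb{R}^n,
\end{equation}
for a differentiable convex function $f$, using corrupted measurements of $\nabla f$. The continuous-time limit of Nesterov's method \cite{Nesterov},
\begin{equation}\label{ode}
\ddot{x}+\frac{3}{t}\dot{x}+\nabla f(x)=0,
\end{equation}
minimizes $f$ at the rate $\mathcal{O}(1/t^2)$ \cite{SBC}. This rate survives errors that decay fast enough; see \cite{SA} and its references. In a feedback loop, however, errors persist, and the algorithm must recover from any state to which they have driven it. The property needed there is uniform global asymptotic stability (UGAS).

Poveda and Li \cite{PL19} showed that \eqref{ode} is not UGAS, and they restored this property with two Hybrid Accelerated Nesterov Dynamics (HANDs). Their main theorem \cite[Thm.~3.1]{PL19} concerns the HAND-1 and radially unbounded convex $C^2$ costs with a unique minimizer. It gives UGAS, the existence of a semi-global margin of robustness, and the rate $\mathcal{O}(1/t^2)$ on the first interval of flow. The HAND-2 converges exponentially on strongly convex costs when its period is tuned to the modulus $\mu$ \cite[Thm.~3.2]{PL19}. The sequel \cite{PL21} gives a bound on each interval of flow and points out that the margins shrink as these intervals grow. Other designs treat Hamiltonian flows \cite{TPL} and non-conservative vector fields \cite{OAP}. Hustig-Schultz and Sanfelice \cite{HS} obtain UGAS with a rate valid for all time by switching to a heavy-ball system near the minimizer. They assume quadratic growth and use its constant in the switching rule.

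Parts of the question have also been studied in discrete time. Accelerated methods can accumulate errors \cite{DGN,BCS}. Known remedies use a bounded feasible set \cite{dA}, a stopping rule or a regularizer \cite{VGDS}, or strong convexity \cite{GDH}. With exact information, optimal rates under unknown growth are attained in \cite{AKL,WG,JTZ,KVDG}, so adaptation to growth is not new in itself. Those results bound the complexity of a run from a prescribed initialization; they are not stability results.

In this paper we show that one time-invariant system, tuned to neither the growth of the cost nor the size of the errors, has three properties at once: UGAS, accelerated convergence for all time and from all states, and a margin of robustness of optimal order for each individual cost. To our knowledge, this combination has not been obtained before in continuous or discrete time. The system lets its clock grow without bound, and it resets when an adaptive average of past velocities becomes much shorter than the current velocity. This test is close in spirit to the no-U-turn criterion \cite{HG}, and the way the average is shortened recalls Wolfe's conjugate subgradient method \cite{Wolfe}.

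\subsection*{Notation}
The Euclidean norm is $|\cdot|$, the distance to a closed set $\mathcal{A}$ is $|\cdot|_{\mathcal{A}}$, and $\mathbb{B}$ is the closed unit ball. We write $f\in\mathcal{F}_L$ if $\nabla f$ is $L$-Lipschitz. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $\mathbb{R}_{\geq0}$. The minimum of $f$ is $f^*$, its set of minimizers is $\mathcal{X}^*$, the point $x^*$ is an element of $\mathcal{X}^*$, and $\tilde f:=f-f^*$.

\section{ON THE LIMITS OF ACCELERATION AND ROBUSTNESS IN GRADIENT DYNAMICS}
\subsection{Nominal Dynamics}
The following assumption is in force throughout.
\begin{asump}\label{as}
The function $f$ is continuously differentiable, convex, and radially unbounded. \QEDB
\end{asump}

We describe the geometry of $f$ by
\begin{equation*}
\omega(r):=\operatorname{diam}\{x:\tilde f(x)\leq r\},\qquad r>0.
\end{equation*}
Contracting a sublevel set towards $x^*$ shows that
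\begin{equation}\label{omega}
0<\omega(r)\leq\omega(\lambda r)\leq\lambda\,\omega(r),\qquad\forall~\lambda\geq1.
\end{equation}
A particle with energy $\tilde f(x)+|\dot x|^2/2\leq r$ has speed at most $\sqrt{2r}$. It therefore needs a time of order $\omega(r)/\sqrt r$ to cross its sublevel set. Our goal is to halve the energy on this time scale. Keeping the damping away from zero, as a bounded clock does, rules this out.

\begin{example}\label{ex1}
Let $f(x)=x^6$ and $\ddot x+d(t)\dot x+f'(x)=0$ with $d(t)\geq d_0>0$. Allow any resets that keep $x$ and do not increase $|\dot x|$. This covers the heavy-ball ODE and, after rescaling time, the HAND-2. Starting at rest from $x_0\in(0,1]$, we have $|x|\leq x_0$, and hence $|\dot x|\leq6x_0^5/d_0$. At $t=d_0/(12x_0^4)$ we still have $x\geq x_0/2$, so $t^2f(x)\geq d_0^2/(96x_0)^2$. Thus no bound $\mathcal{O}(1/t^2)$ holds uniformly over $x_0\in(0,1]$. \QEDB
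\end{example}

\subsection{Perturbed Dynamics}
With a clock $\tau$ and a measurable gradient error $e$, system \eqref{ode} becomes
\begin{equation}\label{pert}
\dot x=v,\quad \dot v=-\frac{3}{\tau}v-\nabla f(x)-e,\quad\dot\tau=1.
\end{equation}
One could leave $\tau$ unbounded and use an adaptive rule. The speed rule \cite{SBC} resets when $|v|$ stops increasing. The gradient rule \cite{OC} resets when the measured gradient opposes the motion. Neither has a positive margin of robustness.

\begin{example}\label{ex2}
Let $f(x)=|x|^2/2$ on $\mathbb{R}^2\cong\mathbb{C}$, let $\eps,T_{\min}>0$, and set $\tau=T_{\min}+t$ and $s(t)=\eps(\tau^4-T_{\min}^4)/(4\tau^3)$. Then $\dot s+3s/\tau=\eps$, and $\dot s$ is positive and decreases from $\eps$. Integration by parts shows that $w(t):=\int_0^t\dot s(t')\exp(it')dt'$ satisfies $|w|\leq2\eps$. The functions
\begin{equation*}
x=s\exp(it)-w,\qquad v=is\exp(it)
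\end{equation*}
solve \eqref{pert} with $e=w-i\eps\exp(it)$, so $|e|\leq3\eps$. The speed $s$ increases strictly, and $(\nabla f(x)+e)^\top v=-\eps s<0$ for $t>0$. Hence neither rule ever resets. Yet the solution starts at rest at the minimizer and $|x(t)|\to\infty$. \QEDB
\end{example}

There is also a limit that applies to every algorithm, accelerated or not. When the minimizer is unique, define
\begin{equation*}
\kappa(\delta):=\frac1\delta\min_{|x-x^*|=\delta}\tilde f(x),\qquad\delta>0.
\end{equation*}

\begin{prop}\label{lower}
Consider an algorithm that accesses the cost only through its gradient. Suppose that, without errors, its output converges to the minimizer of every cost that satisfies Assumption \ref{as} and has a unique minimizer. Then, for each such $f$ and each $\delta>0$, there are gradient errors with $|e|\leq4\kappa(\delta)$ under which the output converges to a point $\bar x$ with $|\bar x-x^*|>\delta/2$. If $f\in\mathcal{F}_L$, convergence need only be assumed for costs in $\mathcal{F}_{9L}$. \QEDB
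\end{prop}

All proofs are given in Section \ref{proofs}.

\section{REGULARIZING THE GRADIENT DYNAMICS VIA DIRECTION-DEPENDENT RESETS}
We use the hybrid systems of \cite{GST},
\begin{equation*}
\dot z=F(z),~~z\in C,\qquad z^+=G(z),~~z\in D.
\end{equation*}
Their solutions $z(t,j)$ are indexed by the elapsed time $t$ and the number of jumps $j$.

\begin{definition}\cite[Def.~3.6]{GST}
A compact set $\mathcal{A}$ is UGAS if two conditions hold. First, some $\alpha\in\mathcal{K}_\infty$ satisfies $|z(t,j)|_{\mathcal{A}}\leq\alpha(|z(0,0)|_{\mathcal{A}})$ along all solutions. Second, for all $r,\delta>0$ there is $T$ such that $|z(0,0)|_{\mathcal{A}}\leq r$ and $t+j\geq T$ imply $|z(t,j)|_{\mathcal{A}}\leq\delta$. \QEDB
\end{definition}

\subsection{Hybrid Regularization with an Unbounded Clock}
In view of Example \ref{ex1}, we do not bound $\tau$. We use instead the variable $a=1/\tau$, and we include the value $a=0$, at which there is no damping. In view of Example \ref{ex2}, we monitor the direction of the velocity, through a filter state $u$. Fix any $T_{\min}>0$ and let
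\begin{equation*}
z=(x,v,u,a)\in\mathcal{Z}:=\mathbb{R}^{3n}\times[0,1/T_{\min}].
\end{equation*}
Let $P_v(u)$ be the projection of $u$ onto the ball $v+|v|\mathbb{B}$. It is continuous in $(u,v)$ and lies on the segment from $u$ to $v$. The \emph{HAND-3} has the flows
\begin{equation}\label{flow}
\begin{aligned}
\dot x&=v,\qquad \dot v=-3av-\nabla f(x)-e,\qquad\dot a=-a^2,\\
\dot u&=a(v-u)+\big(P_v(u)-u\big)/T_{\min},
\end{aligned}
\end{equation}
whose right-hand side for $e=0$ we call $F(z)$. Its jump map is
\begin{equation*}
G(z):=(x,0,0,1/T_{\min}),
\end{equation*}
and its flow and jump sets are
\begin{align*}
C&:=\{z\in\mathcal{Z}:~4T_{\min}a\geq1~\text{ or }~|v|\leq100|u|\},\\
D&:=\{z\in\mathcal{Z}:~4T_{\min}a\leq1~\text{ and }~|v|\geq100|u|\}.
\end{align*}
Between jumps, $(x,v)$ follows \eqref{pert} exactly. This is the flow of \cite{PL19} with gain $c=1/4$, written in position and velocity; other gains amount to rescaling $f$. The filter only decides when to reset. It uses no values of $f$ and no additional gradients. The set to be stabilized is
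\begin{equation*}
\mathcal{A}:=\mathcal{X}^*\times\{0\}\times\{0\}\times[0,1/T_{\min}].
\end{equation*}

\subsection{Stability, Acceleration, and Margins of Robustness}
We measure the size of the state by
\begin{equation*}
U(z):=\max\left\{\tilde f(x)+\tfrac12|v|^2,~\tfrac12|u|^2\right\},
\end{equation*}
which dominates $f(x)-f^*$. To each level $r>0$ we attach a time scale and a slope,
\begin{equation*}
\Theta(r):=T_{\min}+\frac{\omega(r)}{\sqrt r},\qquad\sigma(r):=\frac{\sqrt r}{\Theta(r)}.
\end{equation*}
By \eqref{omega}, $\sigma$ is increasing and $\sigma(r/2)\geq\sigma(r)/2$.

\begin{thm}\label{main}
There is a universal constant $K$ such that, under Assumption \ref{as} and for every $T_{\min}>0$, the HAND-3 has the following properties.
\begin{enumerate}[(a)]
\item For bounded $e$, every maximal solution is defined for all $t\geq0$, and consecutive jumps are at least $3T_{\min}$ apart. For $e=0$, the set $\mathcal{A}$ is UGAS.
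\item Let $0<r\leq2\bar U$ and $\sup_t|e(t)|\leq\sigma(r)/K$. Every solution with $U(z(0,0))\leq\bar U$ satisfies $U(z(t,j))\leq2\bar U$ on its whole domain, and
\begin{equation}\label{rate}
U(z(t,j))\leq r\quad\text{whenever}\quad t\geq K\int_r^{4\bar U}\Theta(s)\frac{ds}{s}.
\end{equation}
\item Suppose that $x^*$ is unique, $f\in\mathcal{F}_L$, and $T_{\min}\leq2/\sqrt L$. If $\delta>0$ and $\sup_t|e(t)|\leq\kappa(\delta)/(4K)$, then every solution satisfies $|x(t,j)-x^*|\leq\delta$ after a time that is uniform over compact sets of initial states.
\item For each $\delta>0$ and each compact $\mathcal{Z}_0\subset\mathcal{Z}$ there are $\eps^*,T>0$ such that, if all $|e_i|\leq\eps^*$, the solutions from $\mathcal{Z}_0$ of
\begin{align*}
\dot z&=F(z+e_1)+e_2,&&z+e_3\in C,\\
z^+&=G(z+e_4)+e_5,&&z+e_6\in D,
\end{align*}
satisfy $|z(t,j)|_{\mathcal{A}}\leq\delta$ whenever $t+j\geq T$. \QEDB
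\end{enumerate}
\end{thm}

Items (a) and (d) are the stability and structural robustness properties of \cite[Thm.~3.1]{PL19}, here without second derivatives or uniqueness of the minimizer. The improvement lies in (b) and (c). Item (b) says that $U$ is halved in a time of order $\Theta(U)$, through any number of resets and from any value of the clock, until it reaches a level determined by the error. Item (c) gives a margin that does not depend on the initial condition. By Proposition \ref{lower}, no algorithm can guarantee half this residual distance under errors $16K$ times larger, and this holds for each cost separately.

Since the system is time-invariant, (b) can be applied from any instant. After a burst of large errors, or an arbitrary corruption of the state within $\mathcal{Z}$, the past affects the bound only through the current value of $U$. The next corollary makes \eqref{rate} explicit.

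\begin{cor}\label{cor}
Let $\eps:=\sup_t|e(t)|$ and $U_0:=U(z(0,0))\leq\bar U$, with $\bar U>0$. The following bounds hold for all $(t,j)\in\operatorname{dom}z$ with $t>0$.
\begin{enumerate}[(i)]
\item If $\eps\leq\sigma(\bar U)/K$ and $R:=\omega(\bar U)+T_{\min}\sqrt{\bar U}$, then
\begin{equation*}
U(z(t,j))\leq\max\left\{(8KR)^2/t^2,~2KR\,\eps\right\}.
\end{equation*}
\item If $\tilde f(x)\geq\frac\mu2|x-x^*|^2$ for all $x$, and $\Theta_\mu:=T_{\min}+\sqrt{8/\mu}$, then for every $\eps$,
\begin{equation*}
U(z(t,j))\leq\max\Big\{4U_0\exp\Big(\frac{-t}{K\Theta_\mu}\Big),\,(K\Theta_\mu\eps)^2\Big\}.
\end{equation*}
\item If $\tilde f(x)\geq\mu|x-x^*|^q$ for all $x$, with $q>2$, and $\eps\leq\sigma(\bar U)/K$, then
\begin{equation*}
U(z(t,j))\leq c\,\big(t^{-2q/(q-2)}+\eps^{q/(q-1)}\big),
\end{equation*}
where $c$ depends only on $q,\mu,T_{\min},\bar U$. \QEDB
\end{enumerate}
\end{cor}

Item (i) extends the $\mathcal{O}(1/t^2)$ rate of the HAND-1 to all time. For $T_{\min}\leq1/\sqrt\mu$, item (ii) gives an exponent of order $\sqrt\mu$, as for the optimally tuned HAND-2, together with a global residual bound of order $\eps^2/\mu$. The value of $\mu$ is not used by the dynamics.

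\section{AN ACCELERATED DISCRETIZATION OF THE HYBRID DYNAMICS}
The discretization result of \cite{PL19} preserves practical stability for an unspecified small step size, and it gives no rate. For the HAND-3 the step size can be made explicit. Let $h>0$ and $T_{\min}=2h$. Keep $C$, $D$ and $G$, and replace \eqref{flow} by the following step, allowed when $z\in C$:
\begin{equation}\label{disc}
\begin{aligned}
a^+&=a/(1+ha),\qquad\beta=1-3ha^+,\\
v^+&=\beta v-h\big(\nabla f(x+h\beta v)+e\big),\\
x^+&=x+hv^+,\\
u^+&=P_{v^+}\big(u+ha^+(v^+-u)\big).
\end{aligned}
\end{equation}
Between resets this is Nesterov's method with gradient step $h^2$. Each step costs one gradient and $\mathcal{O}(n)$ operations.

\begin{thm}\label{thmdisc}
Suppose that Assumption \ref{as} holds, $f\in\mathcal{F}_L$, and $h\leq1/\sqrt L$. Then Theorem \ref{main}(a)--(c) and Corollary \ref{cor} hold for the discretized system, with the same $K$, where $t$ is $h$ times the number of steps \eqref{disc}. \QEDB
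\end{thm}

For $h=1/\sqrt L$, the transient terms after $k$ gradients are $\mathcal{O}(LR^2/k^2)$ and $\exp(-\Omega(k\sqrt{\mu/L}))$. These are the orders of the classical lower bounds \cite{Nesterov}, except that $R$ involves the diameter of a sublevel set instead of the initial distance. In particular, the acceleration in Theorem \ref{main} does not come from a reparameterization of time.

\section{Conclusions}
Resets based on the direction of the velocity make Nesterov's ODE uniformly asymptotically stable while keeping its acceleration for all time. The margin against gradient errors has the best possible order for each smooth cost with a unique minimizer, and the guarantees survive discretization with the standard step size. Two limitations remain. Our proof gives $K=10^{15}$, which we have not tried to reduce, so the results describe scaling and are not numerically useful bounds. Also, the margin is explicit only for errors in the gradient; for the general perturbations in item (d) it is qualitative, as in \cite{PL19}.

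\section{Proofs}\label{proofs}
\subsection{Proof of Proposition \ref{lower}}
Let $\eps=4\kappa(\delta)$, and choose $x_\delta$ with $|x_\delta-x^*|=\delta$ and $\tilde f(x_\delta)=\eps\delta/4$. Define
\begin{equation*}
\varphi(x):=\eps\sqrt{|x-x_\delta|^2+\delta^2/16}.
\end{equation*}
This function is smooth and strictly convex, and $|\nabla\varphi|\leq\eps$. With the error $e=\nabla\varphi$ at each queried point, the algorithm receives exact gradients of $f+\varphi$. It therefore converges to the unique minimizer $\bar x$ of $f+\varphi$. We have
\begin{equation*}
\eps|\bar x-x_\delta|<(\tilde f+\varphi)(\bar x)\leq(\tilde f+\varphi)(x_\delta)=\eps\delta/2,
\end{equation*}
so $|\bar x-x^*|>\delta/2$. If $f\in\mathcal{F}_L$, then $\kappa(\delta)\leq L\delta/2$, and $\nabla\varphi$ has Lipschitz constant $4\eps/\delta\leq8L$. \QEDA

\subsection{Proof of Theorem \ref{main}}
We bound the time that a solution can spend with $U$ between $r/2$ and $2r$. Lemma \ref{lemflow} excludes long flows. Lemma \ref{lemepoch} shows that each reset certifies a lower bound on $f$. Lemma \ref{lemshell} uses these bounds to exclude long sequences of resets.

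Write $T_0:=T_{\min}$ and $\eps:=\sup_t|e(t)|$, and set
\begin{equation*}
M_1=10^9,\quad M=2\cdot10^{13},\quad K_0=12M,\quad K=10^{15}.
\end{equation*}
Let $H:=\tilde f(x)+|v|^2/2$ and, for a fixed $y\in\mathbb{R}^n$, let $J:=v^\top(y-x)$. Almost everywhere during flows,
\begin{align}
\dot H&\leq-3a|v|^2+\eps|v|,\label{E}\\
\dot J+3aJ&\geq f(x)-f(y)-|v|^2-\eps|x-y|,\label{J}\\
\dot u&=\gamma(v-u),\quad\gamma(t)\in[a,a+1/T_0].\label{F}
\end{align}
Here \eqref{J} uses convexity. By \eqref{E}, $\sqrt{2H}$ grows at rate at most $\eps$. By \eqref{F}, $u$ is an average of its initial value and of past velocities. Jumps do not increase $U$. Hence, whenever $(t',j')$ precedes $(t,j)$,
\begin{equation}\label{growth}
\sqrt{2U(z(t,j))}\leq\sqrt{2U(z(t',j'))}+2\eps(t-t').
\end{equation}
The factor $2$ in front of $\eps$ is needed only in discrete time.

A \emph{piece} of a solution is its restriction to a compact interval of hybrid times, and its \emph{duration} is the elapsed $t$. Define $\mathcal{S}_r:=\{z\in\mathcal{Z}:r/2<U(z)\leq2r\}$.

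\begin{lem}\label{lemflow}
If $\eps\leq\sigma(r)/K_0$, a piece in $\mathcal{S}_r$ without jumps has duration at most $(M_1-1)\Theta(r)$. \QEDB
\end{lem}

\emph{Proof.} Write $\Theta=\Theta(r)$, and let the piece be defined on $[0,2\Delta]$. We may assume $\Delta\geq4T_0$. Put $I=[\Delta,2\Delta]$. Since $a(t)\leq1/(T_0+t)$, we have $\int_Ia\leq1$ and $4T_0a<1$ on $I$. The definition of $C$ then gives $|v|\leq100|u|$ on $I$. In $\mathcal{S}_r$,
\begin{equation*}
|u|,|v|\leq\nu:=2\sqrt r,\qquad|x-x^*|\leq\rho:=2\omega(r),
\end{equation*}
and we note that $\nu(\rho+\nu T_0)=4r\Theta$.

Let $p:=u-P_v(u)$. If $p\neq0$, then $p$ is a positive multiple of $u-v$, and $|p|=|u-v|-|v|$. In that case
\begin{equation*}
2u^\top(u-v)=|u|^2+|u-v|^2-|v|^2\geq|u|^2 .
\end{equation*}
Since $|u-v|\leq101|u|$, we get $u^\top p\geq|u||p|/202$ on $I$. Also, $p=0$ when $u=0$. Therefore, almost everywhere on $I$,
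\begin{equation*}
\tfrac{d}{dt}|u|\leq a\nu-|p|/(202T_0).
\end{equation*}
It follows that $\int_I|p|\leq404\nu T_0$ and $\int_I|\dot u|\leq406\nu$. Integrating by parts,
\begin{equation*}
\int_Iu^\top v=\Big[u^\top(x-x^*)\Big]_\Delta^{2\Delta}-\int_I\dot u^\top(x-x^*)\leq408\nu\rho .
\end{equation*}
Moreover, $|u|^2-2u^\top v=|u-v|^2-|v|^2\leq3\nu|p|$. Hence
\begin{equation}\label{ubound}
\int_I|u|^2\leq816\nu\rho+1212\nu^2T_0\leq5000\,r\Theta.
\end{equation}
Now integrate \eqref{J} with $y=x^*$, using $|J|\leq\nu\rho$:
\begin{equation}\label{fbound}
\int_I\tilde f(x)\leq5\nu\rho+\int_I|v|^2+\eps\rho\Delta .
\end{equation}
We have $r/2<U\leq\tilde f(x)+|v|^2/2+|u|^2/2$, as well as $|v|^2\leq10^4|u|^2$ and $\eps\rho\leq r/4$. Thus
\begin{equation*}
r\Delta/2\leq20r\Theta+15001\cdot5000\,r\Theta+r\Delta/4 .
\end{equation*}
This gives $\Delta\leq4\cdot10^8\,\Theta$. \QEDA

An \emph{epoch} is a piece that starts at a state $(\xin,0,0,1/T_0)$, flows, and ends with one jump, to $(\xout,0,0,1/T_0)$. We parameterize its flow by $\tau=1/a\in[T_0,T]$, where $T\geq4T_0$. Let $\Lambda$ be the length of the path of $x$, and set
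\begin{equation*}
b:=f(\xin)-f(\xout),\qquad W:=b+5\eps\Lambda .
\end{equation*}

\begin{lem}\label{lemepoch}
Every epoch satisfies $W\geq0$, $\Lambda\leq T\sqrt W/2$, and, for all $y\in\mathbb{R}^n$,
\begin{equation}\label{cert}
f(\xout)-f(y)\leq12.8W+\Big(0.142\frac{\sqrt W}{T}+\eps\Big)|y-\xout| .
\end{equation}
\end{lem}

\emph{Proof.} \emph{Step 1: energy.} Let $W_0:=b+\eps\Lambda\leq W$ and $m:=f(\xout)-\min_\tau f(x(\tau))\geq0$. By \eqref{E},
\begin{equation*}
f(x(\tau))+\frac{|v(\tau)|^2}{2}+\int_{T_0}^\tau\frac{3|v|^2}{s}ds\leq f(\xout)+W_0 .
\end{equation*}
Taking $\tau=T$ gives $W_0\geq0$, and the Cauchy--Schwarz inequality gives $\Lambda^2\leq W_0T^2/6$. In particular,
\begin{equation}\label{s1}
\begin{gathered}
\Lambda^2\leq W_0T^2/4,\qquad|v(T)|^2\leq2W_0,\\
|v(\tau)|^2\leq2(W_0+m)\quad\forall~\tau.
\end{gathered}
\end{equation}

\emph{Step 2: a bound on $m$.} Let $\bar y$ minimize $f$ along the path. Consider the Lyapunov function of \cite{SBC}, centered at $\bar y$:
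\begin{equation*}
V=\tfrac12\big|x+\tfrac\tau2v-\bar y\big|^2+\tfrac{\tau^2}{4}\big(f(x)-f(\bar y)\big).
\end{equation*}
The derivative of $x+\tau v/2$ is $-\tau(\nabla f(x)+e)/2$. By convexity, $\dot V\leq\eps\frac\tau2(\Lambda+\frac\tau2|v|)$. Integrating,
\begin{equation}\label{s2}
\frac{T^2}{4}m\leq\frac{\Lambda^2}{2}+\frac{T_0^2}{4}(b+m)+\frac{\eps\Lambda T^2}{2}.
\end{equation}
With \eqref{s1} and $T\geq4T_0$, this yields
\begin{equation*}
m\leq W_0/2+(W_0+m)/16+2\eps\Lambda .
\end{equation*}
Hence $m\leq0.6W$, and $|v(\tau)|^2+\eps\Lambda\leq3.2W$ for all $\tau$.

\emph{Step 3: the reset condition.} Fix $y$ and let
\begin{equation*}
Q:=f(\xout)-f(y)-3.8W-\eps|y-\xout| .
\end{equation*}
If $Q\leq0$, then \eqref{cert} holds, so assume $Q>0$. By Step 2, the right-hand side of \eqref{J} is at least $Q$. Define
\begin{equation*}
\alpha(\tau):=\frac{\tau^4-T_0^4}{4\tau^3},\qquad\bar\alpha(\tau):=\frac{(\tau^2-T_0^2)^2}{8\tau^3}.
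\end{equation*}
These functions satisfy $\dot\alpha+3a\alpha=1$, $\dot{\bar\alpha}=a(\alpha-\bar\alpha)$, and $\bar\alpha\leq\alpha$. Since $J(T_0)=0$, we get $J\geq Q\alpha$. Since $|v|\Lambda\leq0.9WT$,
\begin{equation*}
v^\top(y-\xout)\geq Q\alpha-0.9WT .
\end{equation*}
Let $\phi:=u^\top(y-\xout)+0.9WT-Q\bar\alpha$. Then $\phi(T_0)\geq0$, and by \eqref{F},
\begin{equation*}
\dot\phi\geq-\gamma\phi+Q(\gamma-a)(\alpha-\bar\alpha)\geq-\gamma\phi .
\end{equation*}
Thus $\phi(T)\geq0$. As $\bar\alpha(T)\geq(15/16)^2T/8\geq T/10$, we obtain
\begin{equation}\label{s3}
QT/10\leq0.9WT+|u(T)|\,|y-\xout| .
\end{equation}
The flow ends in $D$, so $|u(T)|\leq|v(T)|/100\leq\sqrt{2W}/100$. Substituting this in \eqref{s3} proves \eqref{cert}. \QEDA

\begin{lem}\label{lemshell}
If $\eps\leq\sigma(r)/K_0$, every piece in $\mathcal{S}_r$ has duration less than $M\Theta(r)$. \QEDB
\end{lem}

\emph{Proof.} Write $\Theta=\Theta(r)$. Apart from the flows before its first jump and after its last jump, the piece consists of consecutive epochs. For each of them, $\tilde f(\xin)$ and $\tilde f(\xout)$ lie in $(r/2,2r]$. Lemma \ref{lemflow} gives $T\leq M_1\Theta$, and hence $\eps T\leq10^{-5}\sqrt r$.

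\emph{Step 1: the error is negligible in every epoch.} Suppose that $\sqrt W\leq10^3\eps T$. Then $W\leq10^{-4}r$, and \eqref{cert} with $y=x^*$ gives
\begin{equation*}
r/2<0.00128\,r+286\,\eps\,\omega(r).
\end{equation*}
This is false, because $\eps\omega(r)\leq r/K_0$. Therefore $\sqrt W>10^3\eps T$. It follows that $\eps\Lambda\leq W/2000$ and $b\geq0.9975W>0$. Lemma \ref{lemepoch} now gives $\Lambda\leq0.51T\sqrt b$ and
\begin{equation}\label{cert2}
f(\xout)-f(y)\leq13b+0.15\frac{\sqrt b}{T}|y-\xout|,\quad\forall~y .
\end{equation}

\emph{Step 2: a bounded potential that increases.} For $0\leq s\leq\tilde f(x)$, let $d_x(s)$ be the distance from $x$ to $\{y:f(y)\leq f(x)-s\}$. The ratio $d_x(s)/s$ is the analogue for $f$ of the descent-slowness defined for affine minorants in \cite{JTZ}. We integrate it over all scales:
\begin{equation*}
\Psi(x):=\int_0^{\tilde f(x)}d_x(s)\,s^{-3/2}ds .
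\end{equation*}
By convexity, $d_x(s)\leq s|x-x^*|/\tilde f(x)$. So, if $\tilde f(x)\in(r/2,2r]$,
\begin{equation}\label{psib}
0\leq\Psi(x)\leq2|x-x^*|\,\tilde f(x)^{-1/2}\leq6\Theta .
\end{equation}
Consider one epoch, and let $E:=\tilde f(\xout)$. Convexity along the segment $[\xin,\xout]$ gives $d_{\xin}(s)\leq\Lambda s/b$ for $s\leq b$. The triangle inequality gives $d_{\xin}(s+b)\leq d_{\xout}(s)+\Lambda$ for $s\leq E$. Hence
\begin{equation*}
\Psi(\xin)\leq\frac{4\Lambda}{\sqrt b}+\int_0^Ed_{\xout}(s)(s+b)^{-3/2}ds,
\end{equation*}
and therefore
\begin{multline}\label{incr}
\Psi(\xout)-\Psi(\xin)\geq-2.04\,T\\
+\int_0^Ed_{\xout}(s)\big[s^{-3/2}-(s+b)^{-3/2}\big]ds .
\end{multline}
The integrand is nonnegative. Moreover, \eqref{cert2} gives
\begin{equation*}
d_{\xout}(s)\geq T(s-13b)/(0.15\sqrt b).
\end{equation*}
Let $\chi(\xi):=4(\sqrt{\xi+1}-\sqrt\xi)$, so that $\chi''(\xi)=\xi^{-3/2}-(\xi+1)^{-3/2}$. If $E\geq900b$, the substitution $s=b\xi$ shows that the integral in \eqref{incr} is at least $T/0.15$ times
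\begin{equation*}
\int_{13}^{900}(\xi-13)\chi''(\xi)d\xi=\chi(13)-\chi(900)+887\chi'(900).
\end{equation*}
This number exceeds $0.44$, since $\chi(13)>0.544$, $\chi(\xi)\leq2\xi^{-1/2}$, and $|\chi'(\xi)|\leq\xi^{-3/2}$. Thus every epoch with $E\geq900b$ increases $\Psi$ by at least $T/2$.

\emph{Step 3: summation.} Every other epoch has $b>r/1800$. The numbers $b$ are positive and their sum is at most $3r/2$, so there are at most $2700$ such epochs. By \eqref{incr}, each of them changes $\Psi$ by at least $T/2-3M_1\Theta$. Summing over all epochs and using \eqref{psib},
\begin{equation*}
\textstyle\sum T\leq12\Theta+16200M_1\Theta .
\end{equation*}
By Lemma \ref{lemflow}, the two remaining flows add at most $2M_1\Theta$. The total is less than $M\Theta$. \QEDA

\emph{Item (b).} Suppose that $\eps\leq\sigma(s)/K_0$ and that $U\leq s$ at some hybrid time. We claim that:
\begin{itemize}
\item[(A)] $U\leq2s$ at all later times;
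\item[(B)] $U$ cannot stay above $s/2$ during the next $2M\Theta(s)$ units of time.
\end{itemize}
If (A) fails, take a later time with $U>2s$, and let $(t',j')$ be the last time before it with $U\leq s$. By \eqref{growth}, after $(t',j')$ and while $t\leq t'+3M\Theta(s)$,
\begin{equation*}
\sqrt{2U}\leq\sqrt{2s}+\sqrt s/2<2\sqrt s .
\end{equation*}
So the violation occurs after this period, and the solution contains a piece in $\mathcal{S}_s$ of duration at least $M\Theta(s)$. This contradicts Lemma \ref{lemshell}. Claim (B) follows from (A) and the same lemma.

Now let $\eps\leq\sigma(r)/K$. Since $K\geq2K_0$, both claims apply at every level $s\geq r/2$. Claim (A) with $s=\bar U$ gives $U\leq2\bar U$. Let $N\geq0$ be the least integer with $2^Nr\geq\bar U$; then $2^Nr\leq2\bar U$. Applying (B) at the levels $2^Nr,\ldots,2r,r$ shows that $U\leq r/2$ is reached within the time $2M\sum_{i=0}^N\Theta(2^ir)$. After that, $U\leq r$ by (A). Since $\Theta(s')\geq\Theta(s)/\sqrt2$ for $s'\in[s,2s]$,
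\begin{equation*}
\sum_{i=0}^N\Theta(2^ir)\leq\frac{\sqrt2}{\ln2}\int_r^{4\bar U}\Theta(s)\frac{ds}{s}.
\end{equation*}
This proves \eqref{rate}.

\emph{Item (a).} We have $C\cup D=\mathcal{Z}$, and neither the flow nor $G$ leaves $\mathcal{Z}$. The set $\mathcal{Z}\setminus D$ is relatively open and contained in $C$, so Carath\'eodory's existence theorem gives a flow from each of its points. Inequality \eqref{growth} excludes finite escape times. Between jumps, $1/a$ must grow at unit rate from $T_0$ to at least $4T_0$. Thus maximal solutions are defined for all $t\geq0$, and $j\leq1+t/(3T_0)$.

The function $U$ is continuous on $\mathcal{Z}$, vanishes exactly on $\mathcal{A}$, and has compact sublevel sets. It is therefore bounded above and below by $\mathcal{K}_\infty$ functions of $|z|_{\mathcal{A}}$. For $e=0$, uniform stability follows from \eqref{growth}. Uniform attractivity follows from \eqref{rate} and the bound on $j$.

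\emph{Item (c).} Let $r=\delta\kappa(\delta)>0$. By convexity, $\tilde f(x)\leq r$ implies $|x-x^*|\leq\delta$, so $\omega(r)\leq2\delta$. Also, $r\leq L\delta^2/2$, so $T_0\sqrt r\leq2\delta$. Hence $\sigma(r)\geq\kappa(\delta)/4$, and (b) applies with any $\bar U\geq\max\{U(z(0,0)),r/2\}$.

\emph{Item (d).} We argue as in \cite{PL19}. The sets $C,D$ are closed and the maps $F,G$ are continuous on $\mathbb{R}^{3n+1}$, so the nominal system is well-posed \cite[Thm.~6.30]{GST}. For a well-posed system, a compact UGAS set is semi-globally practically asymptotically stable under sufficiently small perturbations of the data $(C,F,D,G)$ \cite[Thm.~3.40 and Lemma~7.20]{GST}. Together with (a), this gives (d). \QEDA

\subsection{Proof of Corollary \ref{cor}}
In each case, fix $t$ and let $r$ be the claimed bound.

(i) Item (b) at the level $\bar U$ gives $U\leq2\bar U$, so we may assume $r\leq2\bar U$. By \eqref{omega}, $\sigma(r)\geq r/(2R)\geq K\eps$, and $\Theta(s)\leq4R/\sqrt s$ for $s\leq4\bar U$. The time in \eqref{rate} is thus at most $8KR/\sqrt r\leq t$.

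(ii) The case $r=0$ follows from \eqref{growth}. Otherwise, $\omega(s)\leq\sqrt{8s/\mu}$ gives $\Theta\leq\Theta_\mu$ and $\sigma(r)\geq K\eps$. If $r>2U_0$, use the first bound in (b) with $\bar U=r/2$. If $r\leq2U_0$, use \eqref{rate} with $\bar U=U_0$; the time there is at most $K\Theta_\mu\ln(4U_0/r)\leq t$.

(iii) For $s\leq4\bar U$ we have $\Theta(s)\leq c_1s^{1/q-1/2}$, where $c_1$ depends only on $q,\mu,T_0,\bar U$. So $\sigma(r)\geq r^{1-1/q}/c_1$ for $r\leq2\bar U$, and the integral in \eqref{rate} is at most $\frac{2q}{q-2}c_1r^{1/q-1/2}$. For $c$ large enough, we conclude as in (i). \QEDA

\subsection{Proof of Theorem \ref{thmdisc}}
The statement is invariant under replacing $(f,e,v,u,a,t)$ by $(h^2f,h^2e,hv,hu,ha,t/h)$. We may therefore take $h=1$, $L\leq1$, and $T_0=2$. Existence of solutions and the separation of jumps are immediate. The proofs of Lemma \ref{lemshell}, of the rest of (a)--(c), and of Corollary \ref{cor} use the dynamics only through \eqref{growth} and Lemmas \ref{lemflow} and \ref{lemepoch}. The factors $3$ and $2$ in the arguments for (A) and (B) absorb rounding to whole steps. It remains to prove these three ingredients.

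Index consecutive steps by $k$, and note that $\beta_k=1-3a_k\in[0,1]$. Convexity and the descent lemma at $x_{k-1}+\beta_kv_{k-1}$ give, for every $y$,
\begin{multline}\label{basic}
f(x_k)-f(y)\leq\tfrac12|x_{k-1}+\beta_kv_{k-1}-y|^2\\
-\tfrac12|x_k-y|^2+\eps|x_k-y| .
\end{multline}
Taking $y=x_{k-1}$ gives the analogue of \eqref{E}:
\begin{equation}\label{Ed}
H_k\leq H_{k-1}-\tfrac12(1-\beta_k^2)|v_{k-1}|^2+\eps|v_k| .
\end{equation}
Expanding the squares in \eqref{basic} gives the analogue of \eqref{J}:
\begin{multline}\label{Jd}
J_k-\beta_kJ_{k-1}\geq f(x_k)-f(y)\\
-\tfrac12\big(|v_{k-1}|^2+|v_k|^2\big)-\eps|x_k-y| .
\end{multline}
Finally, $u_k=(1-\gamma_k)u_{k-1}+\gamma_kv_k$ for some $\gamma_k\in[a_k,1]$. By \eqref{Ed}, $\sqrt{2H_k}\leq\sqrt{2H_{k-1}}+2\eps$, and \eqref{growth} follows.

\emph{Lemma \ref{lemflow}.} Let $z_0,\ldots,z_N$ be the piece, and let $\Delta=\lfloor(N-1)/2\rfloor$. We may assume $\Delta\geq8$. On $I=\{\Delta+1,\ldots,2\Delta\}$ we have $z_k\in C$ and $a_k\leq1/(2+k)$. So $|v_k|\leq100|u_k|$ on $I$, and $\sum_Ia_k\leq1$.

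Let $w_k=u_{k-1}+a_k(v_k-u_{k-1})$ and $p_k=w_k-u_k$. If $p_k\neq0$ and $v_k\neq0$, then $|u_k-v_k|=|v_k|$, and $p_k$ is a positive multiple of $u_k-v_k$. Hence
\begin{equation*}
u_k^\top p_k=|p_k||u_k|^2/(2|v_k|)\geq|p_k||u_k|/200 .
\end{equation*}
This implies
\begin{equation*}
|u_k|+|p_k|/200\leq|w_k|\leq|u_{k-1}|+a_k\nu .
\end{equation*}
The same inequality holds if $p_k=0$, and also if $v_k=0$, since then $u_k=0$. Consequently $\sum_I|p_k|\leq400\nu$ and $\sum_I|u_k-u_{k-1}|\leq402\nu$. Because $u_k\in v_k+|v_k|\mathbb{B}$, we have $|u_k|^2\leq2u_k^\top v_k$. Summation by parts then gives $\sum_I|u_k|^2\leq808\nu\rho\leq5000r\Theta$, as in \eqref{ubound}. Summing \eqref{Jd} gives \eqref{fbound} with the extra term $\nu^2/2\leq r\Theta$. As before, $\Delta\leq4\cdot10^8\Theta$, and so $N\leq2\Delta+2\leq(M_1-1)\Theta$.

\emph{Lemma \ref{lemepoch}.} Index the epoch by $k=1/a_k=2,\ldots,T$, where $T\geq8$. Then $\beta_k=1-3/k$ and $\Lambda=\sum_k|v_k|$. Summing \eqref{Ed} gives $\sum_{k=3}^Tc_k|v_k|^2\leq W_0$, where
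\begin{equation*}
c_k=\frac{3(2k-1)}{2(k+1)^2}~~\text{for }k<T,\qquad c_T=\frac12 .
\end{equation*}
We have $\sum_{k=3}^T1/c_k\leq T^2/4$. Indeed, the sum is less than $15.5$ for $T=8$, and passing from $T$ to $T+1$ adds $2(T+1)^2/(6T-3)\leq(2T+1)/4$. The Cauchy--Schwarz inequality and the partial sums of \eqref{Ed} now give \eqref{s1}.

Next, let $\bar y$ be the iterate of the epoch with the smallest value of $f$, and define
\begin{equation*}
V_k=\tfrac12\big|x_k+(\tfrac k2-1)v_k-\bar y\big|^2+\tfrac{k^2}{4}\big(f(x_k)-f(\bar y)\big).
\end{equation*}
Apply \eqref{basic} with $y=(1-\frac2k)x_{k-1}+\frac2k\bar y$, and multiply by $k^2/4$. Using convexity, $k^2-2k\leq(k-1)^2$, and $f(x_{k-1})\geq f(\bar y)$, we get
\begin{equation*}
V_k-V_{k-1}\leq\eps\tfrac k2\big(\Lambda+(\tfrac k2-1)|v_k|\big).
\end{equation*}
The right-hand sides sum to at most $\eps\Lambda T^2/2$, which proves \eqref{s2}.

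In Step 3, let $\alpha_k=(k+1)/4$ and $\bar\alpha_k=(k^2+3k-10)/(8k)$. For $k\geq3$,
\begin{equation*}
\alpha_k=\beta_k\alpha_{k-1}+1,\qquad\bar\alpha_k=(1-\tfrac1k)\bar\alpha_{k-1}+\tfrac1k\alpha_k,
\end{equation*}
and $\bar\alpha_{k-1}\leq\alpha_k$. Also, $\beta_3=\bar\alpha_2=0$. Inequality \eqref{Jd} gives $J_k\geq Q\alpha_k$ for $k\geq3$. Since $\gamma_k\geq1/k$, induction gives
\begin{equation*}
u_k^\top(y-\xout)+0.9WT\geq Q\bar\alpha_k .
\end{equation*}
As $\bar\alpha_T\geq T/10$, this proves \eqref{s3}. The remaining lines of the proof of Lemma \ref{lemepoch} are unchanged. \QEDA

\end{document}
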